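\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\title{An Elementary Proof of the Near Optimality of Online KRR\\ and Dynamic Regret of Strongly Adaptive Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online kernel regression with squared error losses. \citet{BHW} proved that labels of size $\Theta(\sqrt{\log T})$ can force any learner to suffer a \emph{penalized regret} of at least $\log|I+K/a|+2\log(1-1/T)$, so that clipped Kernel Ridge Regression (KRR) is nearly minimax optimal. Their proof is non-constructive and passes through a log loss game. We give a deterministic proof, half a page long, in which the adversary picks each label from $\{-B,B\}$ by one comparison. It removes the term $2\log(1-1/T)$ and needs no larger labels.

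We also include a short proof of the bounds in the same paper on the \emph{dynamic regret} of Strongly Adaptive methods for strongly convex and exp-concave losses. This second proof streamlines a known argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

Online regression is a game of $T$ rounds between a learner and an adversary. In round $t$ the learner sees a covariate $x_t\in\mathbb R^d$ and predicts $\hat y_t\in\mathbb R$. The adversary then announces a label $y_t\in[-B,B]$, and the learner pays $(\hat y_t-y_t)^2$. When the benchmark is the whole reproducing kernel Hilbert space (RKHS) $\cH_k$ of a positive semidefinite kernel $k$, each comparator is charged for its norm.

\begin{definition}
For $a>0$, the penalized regret is
\[
R_{T,a}:=\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{h\in\cH_k}\Big(\sum_{t=1}^T(h(x_t)-y_t)^2+a\|h\|_{\cH_k}^2\Big).
\]
\end{definition}

Let $K=(k(x_s,x_t))_{s,t\le T}$, and write $|A|$ for the determinant of a matrix $A$. \citet{ZK} bounded the penalized regret of clipped KRR by $4B^2\log|I+K/a|$. \citet[Section 6]{BHW} showed that this is optimal up to a logarithmic factor. Specifically, if $T\ge2$, $k(x_t,x_t)\le\kappa^2$ for all $t$, and $B^2=2(1+\kappa^2/a)\log T$, then for every algorithm there are labels with
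\begin{equation}\label{eq:old}
R_{T,a}\ \ge\ \log\Big|I+\frac1aK\Big|+2\log\Big(1-\frac1T\Big).
\end{equation}

Most of the technical work in that paper goes into \eqref{eq:old}. The proof applies the representer theorem and embeds the problem in a log loss game. It then perturbs the kernel, computes a MAP estimator under a Gaussian prior, and identifies the minimax density. The normalizing constant of that density is a Gaussian integral over $[-B,B]^T$, which is estimated by a tail bound and a union bound. A limit removes the perturbation.

None of these steps is needed. Labels in $\{-B,B\}$ already force a regret of $B^2$ times the \emph{effective dimension} $\Tr\big(K(K+aI)^{-1}\big)$. The log determinant exceeds the effective dimension by a factor of at most $O(\log T)$, and $B^2=\Theta(\log T)$ pays for that factor.

The other principal result of \citet{BHW} concerns Online Convex Optimization. There the learner plays $w_t$ in a convex set $\cD\subseteq\mathbb R^d$ and pays $f_t(w_t)$. For comparators $z_1,\dots,z_T\in\cD$, the dynamic regret and the path variation are
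\[
R_T:=\sum_{t=1}^T\big(f_t(w_t)-f_t(z_t)\big),\qquad V_T:=\sum_{t=2}^T\|z_t-z_{t-1}\|.
\]
They bound $R_T$ in terms of $V_T$ for Strongly Adaptive (SA) algorithms, that is, algorithms with nearly optimal static regret on every interval. We prove both results.

\begin{itemize}
\item Our main contribution is a self-contained proof of \eqref{eq:old} without its negative term (Theorem \ref{thm:lb}). One explicit adversary works against all algorithms, for any kernel and any given covariates.
\item We derive the rates $\tilde O(\sqrt{TV_T}\vee1)$ for strongly convex losses and $\tilde O(\sqrt{dTV_T}\vee d)$ for exp-concave losses from one inequality (Theorem \ref{thm:dyn}). Here $\vee$ is the maximum and $\tilde O$ hides powers of $\log T$. The idea of this proof is due to \citet{ZYJZ} and \citet{ZLY}; we only shorten the tuning.
\end{itemize}

Section \ref{sec:lit} reviews earlier work and Section \ref{sec:prelim} fixes notation. The lower bound is proved in Section \ref{sec:lb} and the dynamic regret bounds in Section \ref{sec:dyn}. The two proofs are independent.

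\section{Related Work}\label{sec:lit}

For linear regression in finite dimensions, \citet{V01} gives an essentially sharp lower bound on a specially chosen sequence of covariates. For kernels, log determinant upper bounds appear in \citet{ZK} and \citet{JGR}. The only earlier proof of \eqref{eq:old} that we know is that of \citet{BHW}.

Two-valued labels are a standard tool for lower bounds. \citet{CLW} and \citet[Theorem 4]{V05} use orthogonal inputs and labels whose sign opposes the prediction. Our adversary reduces to this rule when $K$ is diagonal. Random signs underlie the offset Rademacher lower bounds of \citet{RS}; see \citet{LRS} for the offset complexity of linear classes and \citet{JPR} for fixed covariates. Our rule is what the method of conditional expectations gives when applied to random signs. Squared loss games in which the comparator's loss is a quadratic form in the labels are analysed by backward induction in \citet{BKMTW} and \citet{KMBA}.

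Two calculations in our proof are also known, and we repeat both. The value of the ridge objective is part of \citet[Theorem 1]{ZK}. The comparison of the log determinant with the effective dimension is used for \emph{upper} bounds by \citet{CLV} and \citet[Proposition 2]{JGR}. What we add is the observation that this comparison, together with sign labels, gives the whole of \eqref{eq:old}, including its leading constant.

On the dynamic regret side, \citet{ZYJZ} analyse SA methods on bins of equal length. \citet[Theorem 1]{ZLY} carry this over to the path variation and work out the rate for convex losses. For curved losses, the rate $T^{1/3}V_T^{2/3}$ is obtained by \citet{BW} with improper learning, and by \citet{WZZ} and \citet{WYY} through more elaborate reductions. We do not use these results.

\section{Preliminaries}\label{sec:prelim}

Fix $a>0$ and covariates $x_1,\dots,x_T$ with $k(x_t,x_t)\le\kappa^2$. They may repeat, and the learner may know them in advance. Write $y$ and $\hat y$ for the vectors of labels and predictions. Let $\lambda_1,\dots,\lambda_T$ be the eigenvalues of $K/a$. Since $K$ is positive semidefinite,
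\begin{equation}\label{eq:eig}
0\le\lambda_i\le\Tr(K/a)\le T\kappa^2/a.
\end{equation}
The matrix $S:=K(K+aI)^{-1}$ is symmetric, and $\Tr S=\sum_i\lambda_i/(1+\lambda_i)$.

We quote the known upper bounds for comparison only.

\begin{proposition}[\citealp{ZK,JGR}]\label{prop:ub}
For all labels in $[-B,B]$, clipped KRR satisfies $R_{T,a}\le4B^2\log|I+K/a|$, and kernel-AWV satisfies $R_{T,a}\le B^2\log|I+K/a|$.
\end{proposition}

\section{The lower bound for online kernel regression}\label{sec:lb}

After seeing $\hat y_t$, the adversary plays
\begin{equation}\label{eq:adv}
\boxed{\quad y_t=B\ \text{ if }\ \hat y_t\le\sum_{s<t}S_{ts}\,y_s,\qquad y_t=-B\ \text{ otherwise.}\quad}
\end{equation}

\begin{theorem}\label{thm:lb}
Suppose that $B^2\ge1+\log(1+T\kappa^2/a)$. Against the adversary \eqref{eq:adv}, every algorithm has
\[
R_{T,a}\ \ge\ B^2\Tr S\ \ge\ \log\Big|I+\frac1aK\Big|.
\]
For $T\ge2$ the choice $B^2=2(1+\kappa^2/a)\log T$ is admissible, so \eqref{eq:old} holds.
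\end{theorem}

\begin{proof}
Put $c=(K+aI)^{-1}y$ and take the comparator $h=\sum_tc_t\,k(x_t,\cdot)$. Its vector of values is $Kc=Sy=y-ac$, and $\|h\|_{\cH_k}^2=c^\top Kc$. Its penalized loss is therefore
\[
a^2\|c\|^2+a\,c^\top Kc=a\,c^\top y=\|y\|^2-y^\top Sy.
\]
The learner's loss is $\|\hat y-y\|^2\ge\|y\|^2-2\hat y^\top y$. Subtracting, and using $y_t^2=B^2$,
\begin{equation}\label{eq:main}
R_{T,a}\ \ge\ y^\top Sy-2\hat y^\top y\ =\ B^2\Tr S+2\sum_{t=1}^Ty_t\Big(\sum_{s<t}S_{ts}\,y_s-\hat y_t\Big)\ \ge\ B^2\Tr S,
\end{equation}
because \eqref{eq:adv} makes each term of the sum over $t$ nonnegative.

Next, $\log(1+\lambda_i)\le\lambda_i$ and \eqref{eq:eig} give
\begin{equation}\label{eq:scalar}
(1+\lambda_i)\log(1+\lambda_i)\ \le\ \lambda_i\big(1+\log(1+T\kappa^2/a)\big)\ \le\ B^2\lambda_i.
\end{equation}
Dividing by $1+\lambda_i$ and summing over $i$ yields $\log|I+K/a|\le B^2\Tr S$.

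Finally, let $T\ge2$, so that $\log T\ge1/2\ge1/T$. Applying $1+\log u\le u$ at $u=1/T+\kappa^2/a$,
\[
1+\log(1+T\kappa^2/a)\ \le\ \log T+1/T+\kappa^2/a\ \le\ 2(1+\kappa^2/a)\log T.\qedhere
\]
\end{proof}

\begin{remark}[Near optimality]
Neither \eqref{eq:main} nor the first inequality in \eqref{eq:scalar} uses the condition on $B$. Hence, for every $B>0$, both bounds in Proposition \ref{prop:ub} are optimal up to a factor $O\big(1+\log(1+T\kappa^2/a)\big)$.
\end{remark}

\begin{remark}[Labels fixed in advance]
The labels must depend on the algorithm, as they do in the minimax problem treated by \citet{BHW}, since any one sequence is predicted perfectly by some algorithm. They need not depend on its random choices. If the $y_t$ are independent and uniform on $\{-B,B\}$, then $\mathbb E(\hat y_t-y_t)^2\ge B^2$, while the comparator above has expected penalized loss $B^2T-B^2\Tr S$. So for each randomized algorithm, some fixed label sequence gives expected regret at least $B^2\Tr S$.
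\end{remark}

\section{Dynamic regret for losses with curvature}\label{sec:dyn}

In this section $T\ge2$, and the losses are $G$-Lipschitz on $\cD$, with gradients of norm at most $G$. A loss $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave. An $H$-strongly convex loss has this property with $\alpha=H/G^2$. The Appendix checks this, and also covers the first order definition of exp-concavity used by \citet{BHW}.

The algorithm is Follow-the-Leading-History (FLH) of \citet{HS}, with learning rate $\zeta$. It starts a new base learner in each round $r$. If $w_t^{(r)}$ is that learner's point in round $t\ge r$, FLH plays $w_t=\sum_{r\le t}v_t^{(r)}w_t^{(r)}$, where
\begin{equation}\label{eq:flh}
v_r^{(r)}=\frac1r,\qquad
v_{t+1}^{(r)}=\frac t{t+1}\cdot\frac{v_t^{(r)}e^{-\zeta f_t(w_t^{(r)})}}{\sum_{j\le t}v_t^{(j)}e^{-\zeta f_t(w_t^{(j)})}}\quad(r\le t).
\end{equation}
For the base learners we use the classical static bounds.

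\begin{proposition}[{\citealp[Theorems 1 and 2]{HAK}}]\label{prop:base}
Consider at most $T$ rounds. For $H$-strongly convex losses, Online Gradient Descent (OGD) with step size $1/(Hn)$ in its $n$th round has static regret at most $\frac{G^2}{2H}(1+\log T)$. For $\alpha$-exp-concave losses on a domain of diameter at most $D$, Online Newton Step (ONS) has static regret $O\big((\alpha^{-1}+GD)\,d\log T\big)$.
\end{proposition}

\begin{theorem}\label{thm:dyn}
If an algorithm has static regret at most $\rho>0$ on every interval, then for every comparator sequence
\[
R_T\ \le\ \rho+2\sqrt{\rho\,G\,T\,V_T}.
\]
The hypothesis holds in the following cases.
\begin{enumerate}
\item For $H$-strongly convex losses, FLH with $\zeta=H/G^2$ and OGD base learners has $\rho=\frac{G^2}{2H}(1+3\log T)$. Hence $R_T=\tilde O(\sqrt{TV_T}\vee1)$.
\item For $\alpha$-exp-concave losses on a domain of diameter at most $D$, FLH with $\zeta=\alpha$ and ONS base learners has $\rho=O\big((\alpha^{-1}+GD)\,d\log T\big)$. Hence $R_T=\tilde O(\sqrt{dTV_T}\vee d)$.
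\end{enumerate}
\end{theorem}

We need the guarantee of \citet{HS} for FLH, in a sharp form (compare \citealp{AKCV}). It is proved in the Appendix.

\begin{lemma}\label{lem:flh}
For $\zeta$-exp-concave losses and $r\le s$, FLH satisfies $\sum_{t=r}^s\big(f_t(w_t)-f_t(w_t^{(r)})\big)\le\zeta^{-1}\log s$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:dyn}]
Let $q=\sqrt{GTV_T/\rho}$ and $M=\lfloor q\rfloor+1$. Put round $t$ in bin $\lceil tM/T\rceil$. A nonempty bin is an interval $[r,s]$ with $s-r<T/M$. Comparing with $z_r$ on this bin,
\[
\sum_{t=r}^s\big(f_t(w_t)-f_t(z_t)\big)\ \le\ \rho+G\sum_{t=r+1}^s\|z_t-z_r\|\ \le\ \rho+\frac{GT}M\sum_{t=r+1}^s\|z_t-z_{t-1}\|.
\]
Summing over the at most $M$ bins gives $R_T\le\rho(M+q^2/M)\le\rho(1+2q)$, since $q<M\le q+1$. The two values of $\rho$ come from adding the bounds of Lemma \ref{lem:flh} and Proposition \ref{prop:base}.
\end{proof}

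\begin{remark}
The bins appear only in the analysis, so the algorithm does not need $V_T$. Equal bins replace the greedy partition lemma of \citet{BHW}. Rounding the number of bins up avoids the separate treatment of small $V_T$ found there and in \citet{ZLY}.
\end{remark}

\section{Conclusion}

The near optimality of clipped KRR and kernel-AWV follows from expanding one quadratic form and applying $\log(1+\lambda)\le\lambda$. The argument gives an explicit adversary and a slightly stronger bound than \eqref{eq:old}. As in \citet{BHW}, a factor of order $\log T$ remains between the lower and upper bounds. We have not tried to remove it here.

\begin{thebibliography}{99}\small

\bibitem[Adamskiy et~al.(2016)]{AKCV}
D.~Adamskiy, W.~M. Koolen, A.~Chernov and V.~Vovk. A closer look at adaptive regret. \emph{JMLR}, 17, 2016.

\bibitem[Baby et~al.(2021)]{BHW}
D.~Baby, H.~Hasson and Y.~Wang. Dynamic regret for strongly adaptive methods and optimality of online KRR. arXiv:2111.11550, 2021.

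\bibitem[Baby and Wang(2021)]{BW}
D.~Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. \emph{COLT}, 2021.

\bibitem[Bartlett et~al.(2015)]{BKMTW}
P.~L. Bartlett, W.~M. Koolen, A.~Malek, E.~Takimoto and M.~K. Warmuth. Minimax fixed-design linear regression. \emph{COLT}, 2015.

\bibitem[Calandriello et~al.(2017)]{CLV}
D.~Calandriello, A.~Lazaric and M.~Valko. Second-order kernel online convex optimization with adaptive sketching. \emph{ICML}, 2017.

\bibitem[Cesa-Bianchi et~al.(1996)]{CLW}
N.~Cesa-Bianchi, P.~M. Long and M.~K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks}, 7, 1996.

\bibitem[Hazan et~al.(2007)]{HAK}
E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Hazan and Seshadhri(2007)]{HS}
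E.~Hazan and C.~Seshadhri. Adaptive algorithms for online decision problems. \emph{ECCC}, TR07-088, 2007.

\bibitem[J\'ez\'equel et~al.(2019)]{JGR}
R.~J\'ez\'equel, P.~Gaillard and A.~Rudi. Efficient online learning with kernels for adversarial large scale problems. \emph{NeurIPS}, 2019. arXiv:1902.09917.

\bibitem[Jia et~al.(2025)]{JPR}
Z.~Jia, Y.~Polyanskiy and A.~Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618, 2025.

\bibitem[Koolen et~al.(2015)]{KMBA}
W.~M. Koolen, A.~Malek, P.~L. Bartlett and Y.~Abbasi-Yadkori. Minimax time series prediction. \emph{NIPS}, 2015.

\bibitem[Liang et~al.(2015)]{LRS}
T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.

\bibitem[Rakhlin and Sridharan(2014)]{RS}
A.~Rakhlin and K.~Sridharan. Online nonparametric regression. \emph{COLT}, 2014.

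\bibitem[Vovk(2001)]{V01}
V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.

\bibitem[Vovk(2005)]{V05}
V.~Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. arXiv:cs/0511058, 2005.

\bibitem[Wang et~al.(2026a)]{WZZ}
Y.-H. Wang, P.~Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.

\bibitem[Wang et~al.(2026b)]{WYY}
Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan and L.~Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

\bibitem[Zhang et~al.(2018)]{ZYJZ}
L.~Zhang, T.~Yang, R.~Jin and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. \emph{ICML}, 2018.

\bibitem[Zhang et~al.(2020)]{ZLY}
L.~Zhang, S.~Lu and T.~Yang. Minimizing dynamic regret and adaptive regret simultaneously. \emph{AISTATS}, 2020. arXiv:2002.02085.

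\bibitem[Zhdanov and Kalnishkan(2010)]{ZK}
F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge regression. \emph{ALT}, 2010. Extended version: arXiv:1112.1390.

\end{thebibliography}

\appendix
\section{Omitted Proofs}

Both facts below are standard, and are used only in Section \ref{sec:dyn}.

\begin{proof}[Proof of Lemma \ref{lem:flh}]
By concavity of $e^{-\zeta f_t}$, the sum in the denominator of \eqref{eq:flh} is at most $e^{-\zeta f_t(w_t)}$. Hence
\[
\zeta\big(f_t(w_t)-f_t(w_t^{(r)})\big)\ \le\ \log\frac{(t+1)\,v_{t+1}^{(r)}}{t\,v_t^{(r)}}.
\]
The sum over $t=r,\dots,s$ telescopes. By \eqref{eq:flh}, $r\,v_r^{(r)}=1$ and $(s+1)\,v_{s+1}^{(r)}\le s$, so the sum is at most $\log s$.
\end{proof}

\begin{proof}[First order conditions imply exp-concavity]
\citet{BHW} call $f$ $\alpha$-exp-concave when
\[
f(w+\delta)\ \ge\ f(w)+\delta^\top\nabla f(w)+\tfrac\alpha2\big(\delta^\top\nabla f(w)\big)^2\qquad\text{for all }w,\,w+\delta\in\cD.
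\]
By Cauchy--Schwarz, an $H$-strongly convex $f$ with $\|\nabla f\|\le G$ satisfies this with $\alpha=H/G^2$. Assume the condition, let $w\pm\delta\in\cD$, and put $u=\alpha\,\delta^\top\nabla f(w)$. Since $\cosh u\le e^{u^2/2}$,
\[
\tfrac12\big(e^{-\alpha f(w+\delta)}+e^{-\alpha f(w-\delta)}\big)\ \le\ e^{-\alpha f(w)}\,e^{-u^2/2}\cosh u\ \le\ e^{-\alpha f(w)}.
\]
Thus $e^{-\alpha f}$ is midpoint concave. It is continuous, and therefore concave.
\end{proof}

\end{document}
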